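# Batch gradient method with $L_{1/2}$ regularization converges to a random prune-and-regrow flow

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines what the oscillation caused by an $L_{1/2}$ penalty does to the training of a neural network, and what smoothing changes. The batch gradient method is deterministic, but its limit for a small learning rate $\eta$ and a small penalty coefficient $\lambda$ can be random. Three results are obtained. First, when $\eta\asymp\lambda^8$, the weights follow the gradient flow, are pruned on reaching zero, and regrow at random times, at a rate proportional to the fourth power of their gradient. For $\lambda^8\ll\eta\ll\lambda^2$, the same law gives the duration of each oscillation. Second, smoothing of width $a\asymp\eta^2/\lambda^2$ changes the rate to an explicit function with a threshold, while $\eta^2/\lambda^2\ll a\ll\lambda^2$ makes pruning irreversible. Third, under a smoothness bound, the unsmoothed limit drives the whole gradient to zero, and the expected number of regrown weights has a sharp bound with no explicit dependence on the network size. The limit theorems hold for every nonnegative $C^3$ error function.

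*Key words:* Feedforward neural networks, Batch gradient method, $L_{1/2}$ regularization, Pruning and regrowth, Scaling limit

## 1. Introduction

Adding a penalty to the error function is a classical way to prune a feedforward neural network [1]. The $L_{1/2}$ regularizer of Xu et al. [2] leads to

$$E(W)=\tilde E(W)+\lambda\sum_{i=1}^d|w_i|^{1/2},\tag{1.1}$$

where $\tilde E$ is the training error. The slope of this penalty is infinite at zero. Hence the stationarity condition holds in every vanishing coordinate, however useful that weight would be.

Wu et al. [3] applied the batch gradient method to (1.1) and observed oscillation. They smoothed the absolute value on an interval $(-a,a)$ and proved convergence of the smoothed method, assuming bounded output weights and a small learning rate. An online version is treated in [4]. These theorems do not say which weights are removed, whether a removed weight can return, or what the oscillation does.

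The usual approximation of subgradient methods by a deterministic flow requires a locally Lipschitz objective [5, 6], so it does not cover (1.1). Thresholding [7] and reparameterization [8] avoid the singularity by changing the algorithm.

Random limits of deterministic dynamics are known in other settings. Kong and Tao [9] obtain stochastic behavior from an error function with fine oscillations. Lim et al. [10] add an external chaotic signal to gradient descent. Drivas et al. [11] study random continuation past an isolated non-Lipschitz singularity, and Dolgopyat and Wright [12] derive Markov chains from metastable expanding interval maps. In (1.1) no signal is added, and the chaotic variables are the weights themselves. They are coupled to each other, and the set of chaotic coordinates changes during training.

In this paper we identify the limit of the training. It is a Markov process that prunes and regrows weights. Gradient-based regrowth is deliberately built into sparse training algorithms such as RigL [13]; here it arises from the plain gradient method. Processes that stick to coordinate hyperplanes were designed for Bayesian sampling by Bierkens et al. [14], from whom we borrow the word "sticky". To our knowledge, neither the limit nor its regrowth law has been obtained before.

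The proof uses familiar ideas from ergodic theory: Boole-type maps with neutral fixed points [15, 16], cones of densities with regular logarithm [17], and Poisson laws for rare visits [18]. The versions needed for the coupled system are proved below.

Section 2 describes the method and the limit process. Section 3 states the theorems, and Section 4 gives two solvable examples. Section 5 concludes, and the proofs form the Appendix.

## 2. Batch gradient method and sticky gradient flow

### 2.1. Batch gradient method with and without smoothing

Collect the weights in $W=(w_1,\dots,w_d)$ and put $c(W)=-\nabla\tilde E(W)$. For the three-layer network of [3],

$$\tilde E(W)=\frac12\sum_{j=1}^J\big(O^j-g(w_0\cdot G(V\xi^j))\big)^2,$$

but any depth and any $C^3$ transfer function are allowed. Let $f_0(x)=|x|$. For $a>0$, let $f_a$ be the smoothing of [3]:

$$f_a(x)=\begin{cases}|x|,&|x|\ge a,\\[2pt]-\dfrac{x^4}{8a^3}+\dfrac{3x^2}{4a}+\dfrac{3a}8,&|x|<a.\end{cases}$$

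Then $f_a(x)\ge\max\{|x|,3a/8\}$ and $|f_a'|\le1$. With $s_a=f_a'/\sqrt{f_a}$ and $s_0(0)=0$, the method is

$$w_i^{n+1}=w_i^n+\eta\Big[c_i(W^n)-\frac\lambda2s_a(w_i^n)\Big].\tag{2.1}$$

We write $W^\eta(t)$ for the linear interpolation with $W^\eta(n\eta)=W^n$.

### 2.2. Scales of the oscillation

Put

$$\omega=\frac{\lambda^2}4,\qquad\gamma=\Big(\frac\eta\omega\Big)^{1/3},\qquad\epsilon=\omega\gamma^2,\qquad\delta=\gamma^4,\qquad a_*=\epsilon\delta=\frac{4\eta^2}{\lambda^2}.\tag{2.2}$$

For $a=0$, the variable $x=W/\epsilon$ obeys $x^{n+1}=\Phi(x^n)$, where

$$\Phi(x)_i=T(x_i)+\gamma c_i(\epsilon x),\qquad T(x)=x-\frac{\operatorname{sgn}x}{\sqrt{|x|}}.\tag{2.3}$$

By Lemma 6.2, $T$ has a unique continuous invariant probability density $h$. We define the universal constant $\kappa=h(0)>0$.

The fourth power has a simple origin. The penalty overcomes a gradient of size $|c|$ when $|x|<(\gamma c)^{-2}$. An iterate near zero is thrown to distance about $|x|^{-1/2}$. It therefore clears this barrier, on the side favored by the gradient, if it lands in an interval of length about $\delta c^4$ next to zero.

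### 2.3. Sticky gradient flow

For $\alpha\ge0$ define

$$R_\alpha(c)=\operatorname{Leb}\{y>0:\ f_\alpha(y)<c^4f_\alpha'(y)^2\}.\tag{2.4}$$

Thus $R_0(c)=c^4$ and $c^4-\alpha\le R_\alpha(c)\le c^4$. Also $R_\alpha(c)=0$ when $c^4\le3\alpha/8$.

The *sticky gradient flow* with parameters $\theta,\alpha\in[0,\infty)$ is the following Markov process $(W(t),S(t))$. Here $S(t)$ is the set of active weights.

- **Motion.** We have $\dot w_i=c_i(W)$ for $i\in S$, and $w_i=0$ for $i\notin S$.
- **Pruning.** An active weight that arrives at zero is removed from $S$.
- **Regrowth.** Each $i\notin S$ is added to $S$ at rate $\kappa\theta R_\alpha(c_i(W))$.

The path is continuous and $\frac d{dt}\tilde E=-\|\dot W\|^2$. Hence, if $\tilde E\ge0$,

$$\|W(t)-W(0)\|\le\sqrt{t\tilde E(W(0))}.\tag{2.5}$$

The rates are therefore bounded on bounded time intervals. The number of prunings exceeds the number of regrowths by at most $d$, so the process exists for all time. For $\theta=0$ we call it the *absorbing flow*.

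## 3. Convergence Results

All limits are taken along a sequence of parameters satisfying the following conditions.

(A1) $\tilde E:\mathbb R^d\to[0,\infty)$ is a fixed $C^3$ function.

(A2) $\lambda\to0$, $\eta/\lambda^2\to0$, and $\delta/\eta=(256\eta/\lambda^8)^{1/3}\to\theta\in[0,\infty]$.

(A3) A set $S_0\subset\{1,\dots,d\}$ and a random vector $U$ with a density on $\mathbb R^d$ are fixed. The initial weights are $w_i^0=U_i$ for $i\in S_0$, and $w_i^0=\epsilon U_i$ otherwise.

The usual random initialization has $S_0=\{1,\dots,d\}$. The choice $S_0=\emptyset$ starts from an empty network. Every limit below starts at $w_i(0)=U_i1_{i\in S_0}$, with $S(0)=S_0$. Paths carry the topology of locally uniform convergence.

**Theorem 3.1.** Assume (A1)–(A3) with $\theta<\infty$. Let either $a=\alpha a_*$ with $\alpha>0$ fixed, or $a/a_*\to\alpha=0$. The latter case includes the unsmoothed method. Then:

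(i) $W^\eta$ converges in law to the sticky gradient flow with parameters $\theta,\alpha$.

(ii) For every $t>0$, the set $\{i:|w_i^{\lfloor t/\eta\rfloor}|>\lambda\}$ converges in law to $S(t)$.

The limit can be random even when $W(0)$ is deterministic. For example, let $S_0=\emptyset$, $\alpha=0$, $\theta>0$ and $c(0)\ne0$. The first weight then appears after an exponential time, and it is weight $i$ with probability $c_i(0)^4/\sum_jc_j(0)^4$.

For larger learning rates the same law acts on a shorter time scale. Say that weight $i$ *flips* at step $n$ if $w_i^nw_i^{n+1}<0$. Put $M=\lceil\gamma^{-7/2}\rceil$. Group the flips of each weight into *spells*, by joining consecutive flips that are at most $M$ steps apart.

**Theorem 3.2.** Assume (A1)–(A3) with $\theta=\infty$, $S_0=\{1,\dots,d\}$ and $a/a_*\to0$. Then:

(i) $W^\eta$ converges in probability to the gradient flow $\dot W=c(W)$.

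(ii) Fix $t_*>0$. With probability tending to one, the spells of weight $i$ before step $t_*/\eta$ correspond one to one to the zeros $t_{ij}$ of $w_i(\cdot)$ in $[0,t_*]$. If $N_{ij}$ are their durations in steps, then the variables

$$\kappa\,\delta\,c_i(W(t_{ij}))^4\,N_{ij}$$

converge in law, jointly with $U$, to variables that are independent standard exponentials given $U$.

**Theorem 3.3.** Assume (A1)–(A3), with any $\theta$.

(i) If $a/a_*\to\infty$ and $a/\lambda^2\to0$, then $W^\eta$ converges in probability to the absorbing flow.

(ii) If $a/\lambda^2\to\infty$, then $W^\eta$ converges in probability to the gradient flow.

The learning rate condition of [3] implies $a^{3/2}>\sqrt6\,\eta\lambda/4$, and hence $a>\epsilon\gg a_*$. So that condition excludes random regrowth. Table 1 collects the limits.

Table 1: Limits on bounded intervals of the training time $n\eta$

| Smoothing | $\eta\ll\lambda^8$ | $\eta\asymp\lambda^8$ | $\lambda^8\ll\eta\ll\lambda^2$ |
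|---|---|---|---|
| $a\ll a_*$ | absorbing | regrowth rate $\kappa\theta c^4$ | gradient flow, short exponential delays |
| $a=\alpha a_*$ | absorbing | regrowth rate $\kappa\theta R_\alpha(c)$ | not treated |
| $a_*\ll a\ll\lambda^2$ | absorbing | absorbing | absorbing |
| $a\gg\lambda^2$ | gradient flow | gradient flow | gradient flow |

The last theorem shows that regrowth corrects wrong pruning while adding a controlled number of weights.

**Theorem 3.4.** Assume (A1). Consider the sticky gradient flow with $0<\theta<\infty$, started at a given state with error $E_0$. Suppose that, for a constant $H$, almost surely along the path,

$$\|\nabla^2\tilde E\|\le H,\qquad\|\nabla\tilde E\|^2\le2H\tilde E.$$

(Both hold if the first holds on all of $\mathbb R^d$.) Let $\mathcal N(t)$ count the regrowths up to time $t$. Then:

(i) The sum of $c_i(W(u))^2$ over all regrowths $(i,u)$ is at most $2HE_0$. In particular, $\mathcal N(\infty)\le2HE_0\sqrt{8/(3\alpha)}$ if $\alpha>0$.

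(ii) Almost surely, $\limsup_{t\to\infty}\|\nabla\tilde E(W(t))\|_\infty\le\alpha^{1/4}$. For $\alpha=0$ the whole gradient, including its pruned coordinates, tends to zero.

(iii) $\mathbb E\mathcal N(t)\le2HE_0\sqrt{\kappa\theta t}$.

(iv) Let $\alpha=0$, let $\zeta>0$ satisfy $\kappa\theta\zeta^4\le2H$, and let $\tau$ be the first time that $\|\nabla\tilde E\|_\infty\le\zeta$. Then $\mathbb E\tau<\infty$ and $\mathbb E\mathcal N(\tau)\le4(HE_0)^{3/2}\zeta^{-3}$.

For an initially empty network, $\mathcal N$ bounds the number of nonzero weights. The network size enters only through $H$ and $E_0$. Sparse near-stationary points are also found by algorithms with an explicit selection step [19]; the iteration (2.1) has no such step.

## 4. Examples

### 4.1. A weight with the wrong sign

Let $\tilde E(w)=\frac12(\tanh1-\tanh w)^2$ and $w(0)<0$. The weight reaches zero, which is a spurious local minimizer of (1.1). In the regime of Theorem 3.3(i), the limit stays there. Without smoothing, and with $0<\theta<\infty$, the limit waits for an exponential time of rate $\kappa\theta\tanh^41$ and then converges to the exact fit $w=1$.

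### 4.2. Orthogonal inputs

Let $\tilde E(W)=\frac12\sum_i(w_i-m_i)^2$, $S_0=\emptyset$ and $\alpha=0$. The weights appear at independent exponential times with rates $\kappa\theta m_i^4$. Here $H=1$. If all $m_i=(\kappa\theta t)^{-1/4}$, then

$$\mathbb E\mathcal N(t)=(1-e^{-1})d=(1-e^{-1})\,2E_0\sqrt{\kappa\theta t}.$$

Thus Theorem 3.4(iii) is sharp up to the factor $1-e^{-1}$.

## 5. Conclusions

The oscillation of the $L_{1/2}$ gradient method acts as a randomized greedy rule that restores pruned weights according to the fourth power of their gradient. Smoothing switches this rule off at the width $4\eta^2/\lambda^2$, far below the width required in [3].

The results concern exact arithmetic, vanishing $\lambda$ and bounded training time $n\eta$. The long-time statements of Theorem 3.4 are about the limit process. The boundary $a\asymp\lambda^2$ and the long-time law at fixed $\lambda$ are not treated.

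## 6. Appendix

Fix $t_*>0$ and put $N=\lceil(t_*+1)/\eta\rceil$.

For Theorems 3.1–3.3 we may assume that $\tilde E$ has compact support. Indeed, multiply it by a smooth cutoff equal to one on a large ball. By (2.5), the limit stays well inside the ball up to time $t_*$, with probability close to one. By the theorem for the modified error, so do the modified iterates, and they then coincide with the original ones.

Let $K\ge1$ bound all $|c_i|$. Constants $C$ do not depend on $\eta$ or $\lambda$, and statements are meant far enough along the sequence. We take $a=0$ until stated otherwise. The image of a measure under a map $\Phi$ is denoted by $\Phi_*$.

Call a positive integrable function $\rho$ *$A$-regular* if

$$|\log\rho(x)-\log\rho(x')|\le A\|x-x'\|_1.$$

Sums and marginals of $A$-regular functions are $A$-regular. Also $\sup\rho\le C\int\rho$, with $C=C(A,d)$.

**Lemma 6.1.** Let $Q$ be an open orthant, and let $\rho$ be $A$-regular with $A\ge4$. Let $V$ be bounded and $C^1$, with $|\partial_iV(x)|\le T'(x_i)-1$. Then $\Phi:Q\to\mathbb R^d$ is a diffeomorphism, and $\Phi_*(\rho e^V1_Q)$ is $(1+C\eta)A$-regular. The constant $C$ depends only on $\tilde E$ and $d$, and is zero if $c=0$.

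*Proof.* We have $T'=1+\frac12|x|^{-3/2}$ and $|x|T'\ge\frac12$. Hence

$$\frac{|T''|}{T'}=\frac{3(T'-1)}{2|x|T'}\le3(T'-1).\tag{6.1}$$

The map $T$ sends each open half-line onto $\mathbb R$. So the coordinatewise map $\mathbf T:Q\to\mathbb R^d$ is a diffeomorphism. At $z=\mathbf Tx$, the logarithm of $\mathbf T_*(\rho e^V1_Q)$ has $z_i$-derivative

$$\frac{\partial_i\log\rho+\partial_iV-T''(x_i)/T'(x_i)}{T'(x_i)}.$$

Its absolute value is at most $(A+4(T'-1))/T'\le A$.

On $Q$ we have $\Phi=\mathcal G\circ\mathbf T$, where $\mathcal G(z)=z+\gamma c(\epsilon\mathbf T^{-1}z)$. By (6.1), the first two derivatives of $\mathbf T^{-1}$ are bounded. Since $\gamma\epsilon=\eta$, both $D\mathcal G-I$ and $D^2\mathcal G$ are uniformly $O(\eta)$. Thus $\mathcal G$ is a diffeomorphism of $\mathbb R^d$, and it changes the regularity constant to at most $(A+C\eta)/(1-C\eta)$. ∎

In particular, every iterate has a density, so almost surely no weight is ever exactly zero.

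**Lemma 6.2.** The map $T$ has a unique continuous invariant probability density $h$, and $h>0$.

*Proof.* Start from $\rho(x)=\frac12e^{-|x|}$, and put $\bar\rho_n=n^{-1}\sum_{m<n}T_*^m\rho$. These densities are 4-regular by Lemma 6.1. Considering $|x|\ge1$ and $|x|<1$ separately gives

$$|Tx|^{3/2}\le|x|^{3/2}-1+2|x|^{-3/4}1_{|x|<1}.$$

Summing along orbits and integrating, we get

$$1-O(1/n)\le2\int_{-1}^1|x|^{-3/4}\bar\rho_n\,dx\le C\bar\rho_n(0).$$

So a subsequence converges locally uniformly to a positive integrable function. Since $T_*\bar\rho_n-\bar\rho_n\to0$ uniformly, the limit satisfies $h(z)=\sum_{Tx=z}h(x)/T'(x)$. Normalizing it proves existence.

For uniqueness, we first show that some iterate of any open interval contains zero. Otherwise all the iterates are intervals that avoid $\pm1$, and their lengths do not decrease. Every orbit visits $[-1,1]$ infinitely often. At each such time the interval lies in $(-1,1)$, and its length then grows by a factor of at least $3/2$. This is impossible.

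Now let $u$ be the difference of two continuous invariant probability densities. Then $T_*u^\pm\ge u^\pm$, and equality holds because the integrals agree. Hence the open sets $\{u>0\}$ and $\{u<0\}$ are forward invariant away from zero. If nonempty, each would contain zero. So one is empty, and $\int u=0$ gives $u=0$. ∎

We next record some deterministic facts. The variable $v=W/\omega=\gamma^2x$ satisfies

$$v_i^{n+1}=v_i^n+\gamma^3\,[c_i(W^n)-s_0(v_i^n)].\tag{6.2}$$

Put $b=(2K)^{-2}$ and fix any $Y\ge4/b^2$. Call $\{|v_i|\le b\}$ the *well*. Inside it $|s_0(v_i)|\ge2K$, and outside it $|s_0(v_i)|<2K$. Call a step with $|x_i^n|\le Y\delta$ a *hit*, with *mark* $y=x_i^n/\delta$. From (2.3) and (6.2) we obtain:

(F1) The weight flips if $|x_i^n|\le\frac12$, and does not flip if $|x_i^n|>2$. At a flip, $|x_i^{n+1}|\le2|x_i^n|^{-1/2}$. So a flip that is not a hit ends in the well.

(F2) In the well, a step without a flip reduces $|x_i|$ by at least $\frac12|x_i|^{-1/2}$. Hence the next flip comes within $2|x_i^n|^{3/2}=O(\gamma^{-3})$ steps. The well can be left only by a hit.

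(F3) A hit with mark $y$ gives $v_i^{n+1}=-s_0(y)+O(\gamma^3)$.

(F4) Outside the well, $|w_i^{n+1}-w_i^n|\le3K\eta$.

Let $\mathcal F_n$ be generated by the signs of the coordinates of $x^0,\dots,x^{n-1}$. Put $D_i^n=1$ if weight $i$ flips at some step in $[n-M-1,n-2]$, and $D_i^n=0$ otherwise. Define the *clock*

$$\ell_i^n=\delta\sum_{m<n}D_i^m.$$

Both $D_i^n$ and $\ell_i^n$ are $\mathcal F_n$-measurable. Note that $\gamma^{-3}\ll M\ll1/\delta$.

Let $\Pi_i^\eta$ consist of the points $(\ell_i^n,x_i^n/\delta)$ with $n<N$ and $D_i^n=1$. Complete it on $\{\ell>\ell_i^N\}$ by an independent Poisson process of intensity $\kappa\,d\ell\,dy$.

**Lemma 6.3.** In the vague topology, $(U,\Pi_1^\eta,\dots,\Pi_d^\eta)$ converges in law to $(U,\Pi_1,\dots,\Pi_d)$. Here the $\Pi_i$ are Poisson processes of intensity $\kappa$ on $[0,\infty)\times\mathbb R$, independent of each other and of $U$. Moreover, for each $\Lambda$, the probability of a hit with $n<N$, $D_i^n=0$ and $\ell_i^n\le\Lambda$ tends to zero.

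*Proof.* Take smooth $\phi_i\ge0$ supported in $[0,\Lambda]\times[-Y,Y]$, enlarging $Y$ if necessary. Put $I_i(\ell)=\int(1-e^{-\phi_i(\ell,y)})\,dy$. Convergence of Laplace functionals implies convergence in law of point processes [20]. It therefore suffices to prove, for every density of $U$, that

$$\mathbb E\exp\Big(-\sum_i\Pi_i^\eta(\phi_i)\Big)\to\exp\Big(-\kappa\sum_i\int_0^\infty I_i\Big).\tag{6.3}$$

Independence from $U$ follows by reweighting its density.

Regular densities are dense in $L^1$, by convolution with a narrow Laplace kernel. So we may assume that $U$ has a regular density. Since $\epsilon\le1$, the density of $x^0$ has the same regularity constant.

*Step 1: conditional regularity.* Put $Z_0=1$ and

$$Z_{n+1}=Z_n\prod_i\exp\Big(D_i^n\big[\kappa\delta I_i(\ell_i^n)-\phi_i(\ell_i^n,x_i^n/\delta)\big]\Big).$$

The $i$th factor equals one unless $D_i^n=1$ and $\ell_i^n\le\Lambda$. This $\mathcal F_n$-measurable condition holds for at most $\Lambda/\delta+1$ steps. Hence $0<Z_n\le C$, and (6.3) is equivalent to $\mathbb EZ_N\to1$.

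On an atom of $\mathcal F_n$, the ratio $Z_{n+1}/Z_n$ has the form $e^{V(x^n)}$. The derivative $\partial_iV$ is $O(1/\delta)$ and is supported in $|x_i|\le Y\delta$. There $T'-1\ge\frac12(Y\delta)^{-3/2}$, so Lemma 6.1 applies.

By induction, and since $N\eta$ is bounded, there is a fixed $A$ such that

$$\mathbb E[Z_n;\Gamma,\ x^n\in dx]\quad\text{and}\quad\mathbb P(\Gamma,\ x^n\in dx)$$

have $A$-regular densities for all $n\le N$ and all atoms $\Gamma$ of $\mathcal F_n$.

*Step 2: occupation bounds.* By Step 1 and (F1), for $\Gamma\in\mathcal F_n$ and $|x|\le2$,

$$\mathbb P(\Gamma,\ x_i^n\in dx)\le C\,\mathbb P(\Gamma,\ i\text{ flips at }n)\,dx.$$

A flip at $n$ forces $D_i^{n+2}=1$. So there are at most $C/\delta$ flips with $\ell_i^n\le\Lambda$. Consequently,

$$\delta\sum_{n<N}\mathbb P(\ell_i^n\le\Lambda,\ x_i^n\in dx)\le C\,dx\qquad(|x|\le2).\tag{6.4}$$

Every maximal run of steps with $D_i^n=1$ has length at least $M$. So at most $C/(M\delta)$ runs start while $\ell_i^n\le\Lambda+1$. A flip with $D_i^n=0$ occurs one or two steps before the start of a run. Restricting (6.4) to $D_i^n=0$ therefore improves $C$ to $C/M$.

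Integrating over $|x|\le Y\delta$ and dividing by $\delta$ proves the last assertion of the lemma, with probability $O(1/M)$.

*Step 3: expansion.* Fix $i$, put $z_n=Z_nD_i^nI_i(\ell_i^n)$, and define

$$r_i(x)\,dx=\delta\sum_{n<N}\mathbb E[z_n;\ x_i^n\in dx].$$

This function is $A$-regular or zero, and its integral is bounded.

By Step 1, given $\mathcal F_n$, a hit has probability $O(\delta)$. Simultaneous hits of two weights have probability $O(\delta^2)$. Expanding the product over the $O(1/\delta)$ relevant steps gives $\mathbb E\sum_n|Z_{n+1}-Z_n|\le C$ and

$$\mathbb EZ_N-1=\sum_{i}\sum_{n<N}\mathbb E\Big[Z_nD_i^n\big(\kappa\delta I_i(\ell_i^n)-1+e^{-\phi_i(\ell_i^n,x_i^n/\delta)}\big)\Big]+O(\delta).$$

An $A$-regular density varies by a factor $1+O(\delta)$ on $[-Y\delta,Y\delta]$. Applying this on each atom yields

$$\mathbb EZ_N-1=\sum_i\Big(\kappa\int r_i-r_i(0)\Big)+O(\delta).\tag{6.5}$$

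*Step 4: tightness of $r_i$.* Suppose that $z_n\ne0$ and $|x_i^n|>L\ge2$. Let $m<n$ be the last flip. Then $\ell_i^m\le\Lambda$ and $n-m\le M+1$. If this flip is not a hit, (F1) and (F2) give

$$|x_i^m|<4/L^2,\qquad n-m\le C|x_i^m|^{-3/4}.$$

Sum over $m$ using (6.4), and count at most $M+1$ steps for each hit. This gives

$$\int_{|x|>L}r_i\le C\int_{|x|<4/L^2}|x|^{-3/4}\,dx+CM\delta\le C(L^{-1/2}+M\delta).$$

So every subsequence of $r_i$ has a further subsequence converging locally uniformly and in $L^1$.

*Step 5: invariance.* Let $\chi$ be continuous with compact support. Since $|x_i^{n+1}-Tx_i^n|\le K\gamma$,

$$\int(\chi\circ T-\chi)\,r_i=\delta\sum_{n<N}\mathbb E\big[z_n(\chi(x_i^{n+1})-\chi(x_i^n))\big]+o(1).$$

The sequence $Z_n$ has bounded expected variation, and $I_i(\ell_i^n)$ has bounded variation. The sequence $D_i^n$ switches at most $C/(M\delta)$ times while $\ell_i^n\le\Lambda$. Summation by parts therefore bounds the right side by $C/M+o(1)$.

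Every limit of $r_i$ is thus continuous, integrable and $T$-invariant. By Lemma 6.2 it is a multiple of $h$. Hence $r_i(0)-\kappa\int r_i\to0$, and (6.5) finishes the proof. ∎

We now construct the limit for $\alpha=0$ from $U$ and the $\Pi_i$.

For $\theta<\infty$, let the clock $\ell_i(t)$ run at speed $\theta$ while $i\notin S(t)$, and stand still otherwise. A *trial* occurs when it reaches a point $(\ell,y)$ of $\Pi_i$ with $|y|\le Y$. The trial *succeeds*, and the weight regrows, if

$$y\,c_i(W)<0\quad\text{and}\quad|y|<c_i(W)^4.\tag{6.6}$$

Since $Y>K^4$, the regrowth rate is $\kappa\theta c_i^4$, as required.

For $\theta=\infty$, let $W$ be the gradient flow. Regard each zero of $w_i$ as a pruning. At that time, advance the clock instantly through the trials up to the first success.

In both cases, prunings and trials are called *events*.

**Lemma 6.4.** Almost surely the following hold on $[0,t_*]$. There are finitely many events, and none occurs at a prescribed time. At each pruning of $i$ we have $c_i\ne0$. At each trial we have $0<|y|\ne c_i^4$. Events of different weights do not coincide.

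*Proof.* Each mark is uniform on $[-Y,Y]$ and independent of the history before its trial. This proves the assertion about marks.

Let $P_t^S$ be the gradient flow on the coordinate subspace $\mathbb R^S$. Between events the path has the form $P_t^S\xi$. We show inductively that, on each possible sequence of events, the label $\xi$ has an absolutely continuous law on $\mathbb R^S$. This holds initially by (A3), and it is trivial for $S=\emptyset$.

For $i\in S$ and $S'=S\setminus\{i\}$, define the $C^1$ map

$$\Theta:\mathbb R\times\mathbb R^{S'}\to\mathbb R^S,\qquad\Theta(t,\xi')=P_{-t}^SP_t^{S'}\xi'.$$

Its $t$-derivative is $-DP_{-t}^S(c_ie_i)$, evaluated at $P_t^{S'}\xi'$. So its Jacobian vanishes exactly when $c_i(P_t^{S'}\xi')=0$.

At a pruning of $i$, the old and new labels satisfy $\xi=\Theta(t,\xi')$. By Sard's theorem, $\xi$ is almost surely not a critical value, so $c_i\ne0$. Since $\Theta$ maps null sets to null sets, $(t,\xi')$ has an absolutely continuous law. This also excludes a prescribed time and a simultaneous second pruning.

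For $\theta<\infty$, the waiting times to the next trials are independent exponentials given the past. Hence trials avoid prescribed times and other events, and $(t,\xi')$ is absolutely continuous at a regrowth. There $c_i\ne0$, so $\Theta$ is a local diffeomorphism and the new label is absolutely continuous. A failed trial leaves the label unchanged. Finiteness follows because the trial rates are bounded.

For $\theta=\infty$, apply the pruning argument to all zeros along $P_t^{S_0}U$. They are simple, hence finite in number. At each of them the trials succeed with a fixed positive probability. ∎

*Proof of Theorem 3.1 for $\alpha=0$, and of Theorem 3.2.* It suffices to argue along subsequences. By Skorokhod's representation theorem [20], we may assume that the convergence in Lemma 6.3 holds almost surely. Pass to a further subsequence and use the Borel–Cantelli lemma. Then, for every integer $\Lambda$, all hits with clock at most $\Lambda$ are eventually recorded in $\Pi_i^\eta$.

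Fix such a sample point, at which Lemma 6.4 also holds. Choose an integer $\Lambda>1+\max_i\ell_i(t_*)$, and stop the iteration if a clock passes $\Lambda$.

The finitely many points of $\Pi_i^\eta$ in $[0,\Lambda]\times[-Y,Y]$ converge one by one to those of $\Pi_i$. So the marks of hits are bounded away from zero. By (F1)–(F3), every step from the well ends at $|w_i|\le C\omega$. Split any interval of steps at its first and last visits to the well, and use (F4). This gives

$$|w_i^m-w_i^n|\le3K\eta|m-n|+C\omega.\tag{6.7}$$

Thus the interpolated paths have locally uniform subsequential limits.

Suppose that the iterates converge to $W$ up to an event time $t$, and write $c=c_i(W(t))$. By (6.7), $c_i(W^n)$ stays as close to $c$ as we wish on a small fixed time interval around $t$. There are three cases.

(a) *Pruning.* Here $c\ne0$, and both the gradient and the penalty push the weight towards zero. Outside the well it approaches zero with speed at least $|c|/2$. Its steps there are $O(\eta)=o(\omega)$, so it cannot jump over the well. It enters the well at time $t+o(1)$.

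(b) *Failed trial.* By (F3), the hit sends $v_i$ to $v_*+o(1)$, where $v_*=-s_0(y)$. By Lemma 6.4, failure of (6.6) means that

$$\operatorname{sgn}(v_*)\,c<|y|^{1/4}=|v_*|^{-1/2}.$$

The penalty becomes stronger as $|v_i|$ decreases. By (6.2), $|v_i|$ therefore falls by at least a fixed multiple of $\gamma^3$ per step until it is in the well. This takes $O(\gamma^{-3})$ steps.

(c) *Successful trial.* The reverse strict inequality holds, and the penalty becomes weaker as $|v_i|$ increases. So $|w_i|$ grows with speed bounded below, for a fixed positive time.

By (F2) and (b), a weight that enters the well remains $O(\omega)$ until a successful hit. Meanwhile it flips at least once in every $O(\gamma^{-3})\le M$ steps. Its clock therefore gains $\delta$ per step, up to a total error $O(M\delta)=o(1)$. The clock stops within $M+2$ steps after the success. The same applies to weights that start in the well.

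Let $\theta<\infty$. We use induction over the events. Suppose that paths and clocks converge up to an event, and that the hits so far match the trials.

Just after this event, (a)–(c) show that the inactive weights are $O(\omega)$. The active weights are bounded away from zero on compact subintervals, so their penalty terms in (2.1) are $O(\lambda)$. Every subsequential limit thus solves the gradient equation with the correct active set. By uniqueness it equals $W$. The clocks of the inactive weights run at speed $\delta/\eta\to\theta$.

This description persists until an active weight reaches zero or a clock reaches its next point, that is, until the next event. By (6.7), convergence extends to that time. This completes the induction. It also shows that no clock passes $\Lambda$ before $t_*$, so the stopping was immaterial. Theorem 3.1(i) follows. Part (ii) follows because $\omega\ll\lambda\ll1$ and $t$ is almost surely not an event time.

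Let $\theta=\infty$. After each pruning, the trials up to the first success use a bounded amount of clock. They take $O(1/\delta)=o(1/\eta)$ steps, so they all see the same limiting $c$. The same induction proves Theorem 3.2(i).

Each zero produces exactly one spell, since $M=o(1/\eta)$. Moreover, $\delta N_{ij}$ converges to the clock distance to the next point satisfying (6.6). Given $U$, these distances are independent exponentials with rates $\kappa c_i(W(t_{ij}))^4$. This proves Theorem 3.2(ii).

Finally, if $a=o(a_*)$, smoothing affects only steps with $|x_i|<a/\epsilon=o(\delta)$. Since the marks are bounded away from zero, the smoothed and unsmoothed iterates eventually coincide up to time $t_*$. ∎

*Proof of Theorem 3.1 for $\alpha>0$.* We compare the smoothed iteration with a reweighted unsmoothed one. Again we may assume that $U$ has a regular density.

Put $\psi(y)=\operatorname{sgn}(y)/s_\alpha(y)^2$ for $y\ne0$. In the variable $x$, the smoothed map is

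$$\Phi_a(x)_i=x_i-s_0\big(\delta\psi(x_i/\delta)\big)+\gamma c_i(\epsilon x).$$

The odd function $\psi$ is the identity for $|y|\ge\alpha$, and is a nonconstant rational function on $(0,\alpha)$. Hence $\psi_*\operatorname{Leb}$ has an even density $m_\alpha$. The function $m_\alpha-1$ is integrable, and

$$\int(m_\alpha-1)=0,\qquad\int_0^{c^4}m_\alpha=R_\alpha(c).$$

Given $\zeta\in(0,1)$, choose a smooth, even, positive $m$ such that

$$\|m-m_\alpha\|_1\le\zeta,\qquad\int(m-1)=0,\qquad m=1\text{ outside }[-Y,Y].$$

Here we enlarge $Y\ge\alpha$ as needed. Write $\mathbf m(x)=\prod_im(x_i/\delta)$. We claim that, uniformly over $A$-regular probability densities $\rho$,

$$\|(\Phi_a)_*\rho-\Phi_*(\mathbf m\rho)\|_{TV}\le(C\zeta+o(1))\,\delta,\tag{6.8}$$

with $C$ independent of $\zeta$.

The set where two coordinates lie in $[-Y\delta,Y\delta]$ has mass $O(\delta^2)$. So it suffices to prove (6.8) when only one coordinate $i$ is smoothed and reweighted.

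Remove from $(-\alpha,\alpha)$ a set of measure at most $\zeta$, leaving finitely many compact intervals $B\not\ni0$ on which $\psi$ is a diffeomorphism. The removed mass is at most $C\zeta\delta$. Let $m_B$ be the density of $\psi_*(\operatorname{Leb}|_B)$.

Fix $B$ and an orthant $Q$, and consider $x\in Q$ with $x_i\in\delta B$. Let $\tilde x$ be $x$ with $x_i$ replaced by $\delta\psi(x_i/\delta)$. The image of this part of $\rho$ has density

$$(1+O(\delta))\,\rho(\tilde x)\,m_B(\tilde x_i/\delta)\,1_Q(\tilde x).$$

Drop the factor $1+O(\delta)$ and put $z=\mathbf T\tilde x$. By the first computation in Lemma 6.1, the density of $z$ has an $A$-Lipschitz logarithm on its support. That support is a slab whose width tends to infinity.

On the slab, both $\Phi_a(x)$ and $\Phi(\tilde x)$ have the form $z+e(z)$, with $e=O(\gamma)$ and $De=O(\eta+\delta^{3/2})$. By change of variables, such a map alters the density by a factor $1+o(1)$, except within distance $O(\gamma)$ of the boundary. By regularity, that boundary layer carries a fraction $o(1)$ of the mass. Since the mass is $O(\delta)$, the two images differ by $o(\delta)$.

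Finally, $1_{|y|\ge\alpha}+\sum_Bm_B$ is within $2\zeta$ of $m$ in $L^1$. Summing over $B$ and $Q$ proves (6.8).

Now let $F=\prod_{j=1}^kF_j(W^{\lfloor t_j/\eta\rfloor})$, where $t_1<\dots<t_k\le t_*$ and each $\log F_j$ is bounded and Lipschitz. Put

$$\Xi=\prod_{n<\lfloor t_k/\eta\rfloor}\mathbf m(x^n).$$

Evolve the initial density by $\rho\mapsto\Phi_*(\mathbf m\rho)$, inserting the factors $F_j$ at their steps. By Lemma 6.1, these densities remain $A$-regular for an $A$ independent of $\zeta$. Apart from the $F_j$, their masses change by a factor $1+O(\delta^2)$ per step, because $\int(m-1)=0$.

The operator $(\Phi_a)_*$ does not increase total variation, and $N\delta$ is bounded. Summing (6.8) over the steps gives

$$|\mathbb E_aF-\mathbb E_0[F\,\Xi]|\le C\zeta+o(1),\tag{6.9}$$

where the subscript indicates the smoothing. Lemma 6.1, applied with $m^2$, also gives $\mathbb E_0\Xi^2\le(1+C_m\delta)^N$. So $\Xi$ is uniformly integrable.

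In the coupling of the preceding proof, $\Xi$ converges to the product of $m(y)$ over the trials before $t_k$. This weight changes the density of their marks from $1/(2Y)$ to $m/(2Y)$. Hence $\mathbb E_0[F\,\Xi]$ converges to the expectation for the sticky flow with regrowth rate $\kappa\theta\int_0^{c^4}m$.

That rate is within $\kappa\theta\zeta$ of $\kappa\theta R_\alpha(c)$. The two flows can therefore be coupled to agree on $[0,t_*]$, except with probability $O(\zeta)$. Letting $\zeta\to0$ proves convergence of the finite-dimensional distributions.

Since $s_\alpha$ is bounded, (6.7) holds for the smoothed iterates with a deterministic constant. This gives tightness and proves (i). The last factor $F_k$ in (6.9) needs no regularity and may be an indicator, which proves (ii). ∎

*Proof of Theorem 3.3.* We use the bound $|s_a|\le(3a/8)^{-1/2}$.

In case (i), (6.2) holds with $s_{a/\omega}$ in place of $s_0$. Every step of $v_i$ then has size at most

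$$K\gamma^3+C\sqrt{a_*/a}=o(1).$$

Since $a/\omega\to0$, there is no smoothing on $|v_i|\ge b/2$, and the steps point inwards on $b/2\le|v_i|\le b$. Hence no weight can leave the well. The induction above applies with case (a) alone, using Lemma 6.4 for the absorbing flow.

In case (ii), the penalty term in (2.1) is uniformly $O(\lambda/\sqrt a)=o(1)$. Gronwall's inequality gives the result. ∎

*Proof of Theorem 3.4.* Write $c_i(t)=c_i(W(t))$, and fix $t$. For a regrowth of $i$ at time $u\le t$, let $u'$ be the next zero of $c_i$, or $t$ if there is none before $t$. On $[u,u')$ the weight moves away from zero, so it stays active. These intervals are therefore disjoint for each $i$. Also

$$c_i(u)^2\le c_i(u')^2+\int_u^{u'}2|c_i\dot c_i|.$$

We have $\sum_{i\in S}|c_i\dot c_i|\le H\|\dot W\|^2$. Summing over the regrowths gives

$$\sum c_i(u)^2\le\|c(t)\|^2+2H\big(E_0-\tilde E(W(t))\big)\le2HE_0.$$

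Every regrowth has $c_i^4>3\alpha/8$, so (i) follows.

Taking compensators in (i), and using the energy identity, we obtain

$$\kappa\theta\,\mathbb E\int_0^\infty\sum_{i\notin S}c_i^2R_\alpha(c_i)\,dt\le2HE_0,\qquad\int_0^\infty\sum_{i\in S}c_i^2\,dt\le E_0.\tag{6.10}$$

Thus $c_i^2\min\{1,(c_i^4-\alpha)^+\}$ is almost surely integrable in time. The function $c_i(t)$ is Lipschitz, with constant $H\sqrt{2HE_0}$. This proves (ii).

Next, $R_\alpha(c)\le|c|\sqrt{c^2R_\alpha(c)}$ and $\sum_ic_i^2\le2HE_0$. For any stopping time $\tau$, the Cauchy–Schwarz inequality and (6.10) give

$$\mathbb E\mathcal N(\tau)=\kappa\theta\,\mathbb E\int_0^\tau\sum_{i\notin S}R_\alpha(c_i)\,dt\le2HE_0\sqrt{\kappa\theta\,\mathbb E\tau}.\tag{6.11}$$

This proves (iii).

In (iv), at each time before $\tau$ some weight has $|c_i|>\zeta$. That weight is either active or inactive, so (6.10) yields

$$\mathbb E\tau\le\frac{E_0}{\zeta^2}+\frac{2HE_0}{\kappa\theta\zeta^6}\le\frac{4HE_0}{\kappa\theta\zeta^6}.$$

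Substituting this into (6.11) proves (iv). ∎
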